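# Equivalence of laws and relative entropy for fractional Ornstein–Uhlenbeck processes of the second kind with an arbitrary clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractional Ornstein–Uhlenbeck process of the second kind solves $dX_t=-\alpha X_tdt+dY^a_t$, where $Y^a_t=\int_0^t(a'_s)^{-H}dB^H_{a_s}$ and the clock is $a_t=He^{t/H}$. The clock $a_t=t$ gives the process of the first kind. For $H\in(\frac12,1)$ we determine which absolutely continuous clocks can be told apart with certainty from one observed path. Two clocks $a,b$ give equivalent laws if and only if $a\circ b^{-1}$ satisfies the Weil–Petersson condition, that is, $\log(a\circ b^{-1})'$ has finite $W^{1/2,2}$ seminorm. Otherwise the laws are singular. The criterion holds on finite and infinite horizons and does not depend on $H$. On the whole line we also compute the relative entropy exactly.

## 1. Introduction

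Let $B^H$ be a two-sided fractional Brownian motion (fBm) with $H\in(\frac12,1)$. The fractional Ornstein–Uhlenbeck process (fOU) of the second kind, introduced by Kaarakka and Salminen [KS], is the solution of
$$dX_t=-\alpha X_t\,dt+dY^{(1)}_t,\qquad X_0=0,\qquad Y^{(1)}_t=\int_0^te^{-s}dB^H_{a_s},\quad a_t=He^{t/H}.$$
The estimation of $\alpha$ was studied in [AM, AV]. Balde, Belfadli and Es-Sebaiy [BBE] proved a Berry–Esseen bound of order $T^{-1/2}$ for the least squares estimator, and [EC] treats high-frequency data.

These works take the exponential clock as given. We ask what an observed path reveals about the clock. The weight $e^{-s}$ equals $(a'_s)^{-H}$, so the model is one member of the family
$$dX_t=-\alpha X_t\,dt+dY^a_t,\qquad X_0=0,\qquad Y^a_t=\int_0^t(a'_s)^{-H}dB^H_{a_s}.\tag{1}$$
Time runs over $I=(0,T)$ with $0<T\le\infty$, or over $I=\mathbb R$. A *clock* on $I$ is a locally absolutely continuous function $a$ with $a'>0$ a.e., whose limit at an endpoint of $I$ is finite exactly when that endpoint is finite. We write $P^a_\alpha$ for the law of the solution of (1).

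The weight in (1) cancels the effect of the clock on the local variance. For $H=\frac12$ it erases the clock completely, because $Y^a$ is then always a Brownian motion. For $H>\frac12$, put
$$L_a(s,t)=\frac{a'_s\,a'_t}{(a_s-a_t)^2}.$$
We prove that $P^a_\alpha$ and $P^b_\alpha$ are equivalent if and only if
$$\iint_{I^2}\Big(\log\frac{a'_s}{b'_s}-\log\frac{a'_t}{b'_t}\Big)^2L_b(s,t)\,ds\,dt<\infty,\tag{2}$$
and that they are singular otherwise. For $I=\mathbb R$ we prove that the relative entropy is
$$D(P^a_\alpha\,|\,P^b_\alpha)=\kappa_H\iint_{\mathbb R^2}\Big((1-H)L_a+HL_b-L_a^{1-H}L_b^{H}\Big)\,ds\,dt,\qquad \kappa_H=\frac{(1-2H)\cot(\pi H)}{4\pi}.\tag{3}$$
The integrand is the gap between a weighted arithmetic mean and the corresponding geometric mean. Both results hold for all clocks, with no further regularity assumption.

Condition (2) says that $\log(a\circ b^{-1})'$ has finite $W^{1/2,2}$ seminorm. By a theorem of Shen [Sh], the same condition on the circle characterises the Weil–Petersson homeomorphisms of Teichmüller theory.

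We now describe the closest earlier work. Equivalence of fractional Gaussian processes has been studied for independent sums and for Volterra processes, see [Ch, BN, vZ]. The covariance kernel of fractional noise defines the inner product of the complementary series of $SL_2(\mathbb R)$. Neretin [N] showed that *smooth* circle diffeomorphisms preserve this inner product up to a Hilbert–Schmidt perturbation. Equivalence for smooth clocks on a compact interval is therefore essentially his result.

A sharp criterion is known for the log-correlated field on the circle. Fan and Sung [FS, Theorem 1.4], building on [TT, HS], proved that a quasisymmetric homeomorphism preserves its measure class exactly when it is Weil–Petersson. For SLE weldings, quasi-invariance and relative entropy are treated in [FS, F, CHY]. Double integrals of powers of $L_a$ also occur as effective actions in physics [MSY].

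The argument for the log-correlated field uses the symplectic structure of $W^{1/2,2}$, which is not available for fractional noise. Our proof of necessity uses Ptolemy's identity instead. It does not assume quasisymmetry and it works on a bounded interval. We have found neither the criterion (2) nor the formula (3) in the literature.

Section 2 defines the noise $Y^a$ and states the classical results we use. Section 3 proves (2) and (3) and applies them to the exponential clock.

## 2. Preliminaries

We use the notation
$$\nu=2-2H\in(0,1),\qquad K(x,y)=|x-y|^{-\nu},\qquad d\Lambda=\frac{dx\,dy}{(x-y)^2},\qquad [u]_I^2=\int_{I^2}(u(x)-u(y))^2d\Lambda,$$
and $[u]=[u]_{\mathbb R}$. The letter $I$ denotes a bounded open interval, an open right half-line, or $\mathbb R$. Constants $C$ depend only on $H$ unless otherwise indicated.

The Hardy–Littlewood–Sobolev inequality reads
$$\iint|f(x)g(y)|K(x,y)\,dx\,dy\le C\|f\|_{1/H}\|g\|_{1/H}.\tag{4}$$
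Let $\mathfrak H(I)$ be the completion of $L^{1/H}(I)$ for $\langle f,g\rangle=\iint f(x)g(y)K(x,y)\,dx\,dy$. The Wiener integral $B^H(f)$ is defined for $f\in L^{1/H}(\mathbb R)$, and
$$E[B^H(f)B^H(g)]=H(2H-1)\langle f,g\rangle .$$
The potential $Kf=\int K(\cdot,y)f(y)dy$ extends to $f\in\mathfrak H(I)$ and satisfies
$$\|Kf\|_{L^{2/\nu}(\mathbb R)}\le C\|f\|_{\mathfrak H},\qquad \iint_{\mathbb R^2}\frac{(Kf(x)-Kf(y))^2}{|x-y|^{2-\nu}}\,dx\,dy\le C\|f\|^2_{\mathfrak H}.\tag{5}$$
The first bound follows from (4) by duality. The second follows from Plancherel's theorem, since $K$ acts as the Fourier multiplier $C|\xi|^{\nu-1}$.

Inverses and compositions of clocks are clocks. For a clock $a$ on $I$, set
$$U_af=\big(f\cdot(a')^{-H}\big)\circ a^{-1}.$$
This is an isometry of $L^{1/H}(I)$ onto $L^{1/H}(a(I))$, and $U_{a\circ b}=U_aU_b$. The noise in (1) is defined by $Y^a_t=B^H(U_a1_{(0,t)})$, with the usual sign convention for $t<0$. By (4), $E(Y^a_t-Y^a_s)^2\le C|t-s|^{2H}$, so $Y^a$ has a continuous version.

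Put $q_a(x,y)=|x-y|\sqrt{L_a(x,y)}$. A change of variables gives
$$\langle U_af,U_ag\rangle=\iint f(x)g(y)K_a(x,y)\,dx\,dy,\qquad K_a=L_a^{1-H}=Kq_a^\nu .$$
For $a_t=He^{t/H}$, the function $H(2H-1)K_a$ is the kernel $r_H$ of [BBE]. For two clocks on $I$ and any measurable $F\ge0$, another change of variables gives
$$\int_{b(I)^2}F(q_{a\circ b^{-1}})\,d\Lambda=\int_{I^2}F(q_a/q_b)\,q_b^2\,d\Lambda.\tag{6}$$

Let $\mu_a$ be the law of the family $(B^H(U_af))_{f\in L^{1/H}(I)}$, and let $\mu=\mu_{\rm id}$. Each $B^H(U_af)$ is an almost sure limit of linear combinations of increments of $Y^a$. To see this, approximate $f$ by step functions with summable $L^{1/H}$ errors. Also, (1) defines a bimeasurable bijection between the paths of $Y^a$ and those of $X$. Neither operation depends on $a$.

Reindexing by $g=U_bf$, we conclude that equivalence, singularity and relative entropy are the same for the three pairs
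$$(P^a_\alpha,P^b_\alpha),\qquad(\mu_a,\mu_b)\ \text{ on } I,\qquad(\mu_{a\circ b^{-1}},\mu)\ \text{ on } b(I).\tag{7}$$
In particular, affine changes of variable allow us to take $I$ equal to $(0,1)$, $(0,\infty)$ or $\mathbb R$.

We use the following two results.

**Proposition 1** (Feldman–Hájek, see [Bo]). *The laws $\mu_a$ and $\mu$ are either equivalent or singular. They are equivalent if and only if there is a positive, boundedly invertible operator $A_a$ on $\mathfrak H(I)$ such that $A_a-\mathrm{Id}$ is Hilbert–Schmidt and*
$$\langle A_af,g\rangle=\iint f(x)g(y)K_a(x,y)\,dx\,dy,\qquad f,g\in L^{1/H}(I).$$
*In that case, with $\lambda_j$ the eigenvalues of $A_a$,*
$$D(\mu_a|\mu)=\tfrac12\sum_j(\lambda_j-1-\log\lambda_j),\qquad D(\mu|\mu_a)=\tfrac12\sum_j(\lambda_j^{-1}-1+\log\lambda_j).$$

**Proposition 2** (Thurston [Th], see also [Ba, Chapter 2]). *The group $\mathcal G$ of $C^\infty$ diffeomorphisms of $\mathbb R$ that equal the identity outside a compact set is simple.*

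## 3. Equivalence criterion and entropy formula

By (6) and (7) it suffices to compare a clock with the identity. Set
$$\Phi(q)=H+(1-H)q^2-q^\nu,\qquad q\ge0 .$$
The ratio $\Phi(q)/(q-1)^2$ is positive and continuous. Its limits at $0$, $1$ and $\infty$ are $H$, $2H(1-H)$ and $1-H$. Hence
$$C^{-1}(q-1)^2\le\Phi(q)\le C(q-1)^2.\tag{8}$$
For $b=\mathrm{id}$, formula (3) becomes
$$D(\mu_a|\mu)=\kappa_H\int_{\mathbb R^2}\Phi(q_a)\,d\Lambda.\tag{9}$$

We need six lemmas. The first three give sufficiency and the entropy formula, and the last three give necessity.

**Lemma 1.** *Let $a\in\mathcal G$. Then $\mu_a\sim\mu$, formula (9) holds, and the eigenvalues of $A_a$ satisfy*
$$\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}\le2\kappa_H\|q_a-1\|^2_{L^2(\Lambda)}.\tag{10}$$

*Proof.* **Step 1: transfer to the circle.** Put $x(\theta)=\tan(\theta/2)$ and identify $f$ with $f(x(\theta))x'(\theta)^H$. With $\sigma(h)=|2\sin(h/2)|$, the kernel $K$ becomes $\sigma(\theta-\eta)^{-\nu}$ and $\Lambda$ becomes $\sigma(\theta-\eta)^{-2}d\theta\,d\eta$. The clock becomes a smooth circle diffeomorphism $\varphi$, and $q_a$ becomes
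$$q=\frac{\sqrt{\varphi'(\theta)\varphi'(\eta)}}{M(\theta,\eta)},\qquad M(\theta,\eta)=\frac{\sin((\varphi(\theta)-\varphi(\eta))/2)}{\sin((\theta-\eta)/2)}.$$
The function $M$ is smooth and positive on the torus. Since $\partial_\theta\partial_\eta\log M=(q^2-1)\sigma^{-2}$, we have
$$\int(q^2-1)\,d\Lambda=0.\tag{11}$$
The smooth symmetric function $q^\nu-1$ vanishes on the diagonal, and therefore vanishes there to second order. So $F=(q^\nu-1)\sigma^{-2}$ is smooth, and $K_a-K$ becomes $\sigma^{2H}F$.

**Step 2: $A_a-\mathrm{Id}$ is trace class.** For $\operatorname{Re}z>-1$, the Fourier coefficients of $\sigma^z$ are given by the classical formula
$$c_n(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\sigma(h)^ze^{-inh}dh=-\frac{\Gamma(1+z)\sin(\pi z/2)}{\pi}\,\frac{\Gamma(|n|-z/2)}{\Gamma(|n|+1+z/2)}.$$
The right side defines $c_n(z)$ analytically on $\Omega=\{\operatorname{Re}z>-2\}\setminus\{-1\}$. It is $O((1+|n|)^{-1-\operatorname{Re}z})$, locally uniformly on $\Omega$. Moreover $c_n(-\nu)\asymp(1+|n|)^{1-2H}$.

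The functions $e^{in\theta}/(2\pi\sqrt{c_n(-\nu)})$ form an orthonormal basis of the complexification of $\mathfrak H(\mathbb R)$. Let $(r_{mn})$ be the matrix, in this basis, of the form with kernel $\sigma^{2H}F$. Writing $F=\sum F_{jl}e^{ij\theta+il\eta}$, we obtain
$$\sum_{m,n}|r_{mn}|\le\sum_{j,l,k}\frac{|F_{jl}|\,|c_k(2H)|}{\sqrt{c_{k-j}(-\nu)c_{k+l}(-\nu)}}\le C\sum_{j,l}|F_{jl}|(1+|j|)(1+|l|)\sum_k(1+|k|)^{-2}<\infty.$$
Hence $U_a$ is bounded on $\mathfrak H(\mathbb R)$, and $A_a=U_a^*U_a$ differs from the identity by a trace class operator. The same applies to $a^{-1}$, so $U_a$ and $A_a$ are invertible. Proposition 1 gives $\mu_a\sim\mu$.

**Step 3: the trace.** Let $g(h)=\sigma(h)^{2H}\int_{-\pi}^\pi F(\eta+h,\eta)\,d\eta$. Its Fourier coefficients satisfy $g_n=O((1+|n|)^{-1-2H})$, and
$$r_{nn}=\frac{g_{-n}}{2\pi c_n(-\nu)}.$$
By the reflection formula for $\Gamma$,
$$c_n(-\nu)\,c_n(-2H)=\frac{\Gamma(2H-1)\Gamma(1-2H)\sin^2(\pi H)}{\pi^2}=-\frac1{8\pi^2\kappa_H}.$$
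Parseval's identity $\sum_ng_{-n}c_n(z)=\frac1{2\pi}\int g\sigma^z$ holds for $\operatorname{Re}z>0$. Both sides are analytic on the connected set $\Omega$, so the identity also holds at $z=-2H$. Therefore
$$\operatorname{tr}(A_a-\mathrm{Id})=-2\kappa_H\int g\,\sigma^{-2H}=2\kappa_H\int(1-q^\nu)\,d\Lambda=2\kappa_H\int\Phi(q)\,d\Lambda,$$
where the last equality uses (11).

**Step 4: conclusion.** For $a,b\in\mathcal G$ we have $A_{a\circ b}=A_b\,(U_b^{-1}A_aU_b)$. So the Fredholm determinant $a\mapsto\det A_a$ is a homomorphism from $\mathcal G$ to $(0,\infty)$. It is trivial, because $\mathcal G$ is simple and not abelian. Thus $\sum_j\log\lambda_j=0$, and Step 3 gives (9).

Applying (9) to $a^{-1}$ and using (6) and (7), we get $D(\mu|\mu_a)=\kappa_H\int q_a^2\,\Phi(1/q_a)\,d\Lambda$. Adding the two entropies yields
$$\frac12\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}=\kappa_H\int\big(1+q_a^2-q_a^\nu-q_a^{2-\nu}\big)\,d\Lambda .$$
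Since $q^\nu+q^{2-\nu}\ge2q$, this proves (10). ∎

**Lemma 2.** *Let $u,v:\mathbb R\to\mathbb R$ satisfy $[u],[v]\le N$. Then $a=\int_0^\cdot e^u$ and $b=\int_0^\cdot e^v$ are clocks on $\mathbb R$, and*
$$\|q_a-q_b\|_{L^2(\Lambda)}\le C_N\,[u-v].\tag{12}$$

*Proof.* We first recall the critical Gagliardo–Nirenberg inequality, see [O]. For $k>2$, the Hausdorff–Young and Hölder inequalities, together with $\int_{\mathbb R}(1+|\xi|)^{-k/(k-2)}d\xi=k-2$, give $\|f\|_k\le C\sqrt k\,(\|f\|_2+[f])$. Optimising over dilations of $f$, we get
$$\|f\|_k^k\le(C\sqrt k)^k\,\|f\|_2^2\,[f]^{k-2},\qquad k\ge2.$$
Apply this to $f=u(\cdot+h)-u$, for which $[f]\le2[u]$, and integrate against $dh/h^2$. The result is
$$\int|u(x)-u(y)|^kd\Lambda\le(C\sqrt k\,[u])^k.$$
For $t\in(0,1)$ put
$$\Delta u(x,y,t)=u(x+t(y-x))-\tfrac12(u(x)+u(y)).$$
Replacing $y$ by $x+t(y-x)$ inside $u$ multiplies the last integral by $t$, and similarly with the roles of $x$ and $y$ exchanged. Hence, with norms taken for the measure $\Lambda\otimes dt$,
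$$\|\Delta u\|_k\le C\sqrt k\,[u],\qquad k\ge2.\tag{13}$$
Expanding the exponential shows that $e^{|\Delta u|}-1\in L^2(\Lambda\otimes dt)$. In particular $e^u$ is locally integrable, and $1/q_a=\int_0^1e^{\Delta u}dt$.

Now $q_a-q_b=q_aq_b\int_0^1(e^{\Delta v}-e^{\Delta u})\,dt$, and Jensen's inequality gives $q_a\le\exp\int_0^1|\Delta u|\,dt$. Therefore
$$|q_a-q_b|\le\int_0^1|\Delta(u-v)|\,e^G\,dt,\qquad G=|\Delta u|+|\Delta v|+\int_0^1(|\Delta u|+|\Delta v|)\,dt'.$$
By Hölder's inequality and (13),
$$\|q_a-q_b\|_{L^2(\Lambda)}\le\sum_{j\ge0}\frac{\|\Delta(u-v)\|_{2j+2}\,\|G\|^j_{2j+2}}{j!}\le[u-v]\sum_{j\ge0}\frac{(C\sqrt{2j+2})^{j+1}N^j}{j!}.$$
The series converges, which proves (12).

It remains to check the limits of $a$. The case $v=0$ gives $q_a-1\in L^2(\Lambda)$. The set $(-\infty,-1)\times(1,\infty)$ has infinite $\Lambda$-measure, so it also has infinite $q_a^2\Lambda$-measure. Its image under $a\times a$ thus has infinite $\Lambda$-measure, which forces $a(\pm\infty)=\pm\infty$. The same holds for $b$. ∎

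**Lemma 3.** *If $a$ is a clock on $\mathbb R$ with $[\log a']<\infty$, then $\mu_a\sim\mu$ and (9) holds.*

*Proof.* Put $u=\log a'$. Since $[u]^2$ is a constant multiple of $\int_{\xi\ne0}|\xi||\hat u(\xi)|^2d\xi$, there are $u_n\in C_c^\infty(\mathbb R)$ with $[u_n-u]\to0$.

We may also assume that $\int(e^{u_n}-1)=0$. Indeed, fix a nonzero $\chi\ge0$ in $C_c^\infty(1,2)$ and add $\varepsilon\chi(\cdot/\ell)$ to $u_n$. For large $\ell$ this changes the integral by $\ell\int(e^{\varepsilon\chi}-1)$. The constraint can thus be met with $\varepsilon\to0$ as $\ell\to\infty$, and the added term has seminorm $|\varepsilon|[\chi]$.

Then $a_n(x)=x+\int_{-\infty}^x(e^{u_n}-1)$ belongs to $\mathcal G$, and $\|q_{a_n}-q_a\|_{L^2(\Lambda)}\to0$ by Lemma 2. By (6),
$$\|q_{a_n\circ a_m^{-1}}-1\|_{L^2(\Lambda)}=\|q_{a_n}-q_{a_m}\|_{L^2(\Lambda)}.$$
So (10) shows that the spectra of all the operators $A_{a_n}$ and $A_{a_n\circ a_m^{-1}}$ lie in one compact subset of $(0,\infty)$. It also shows that $\|A_{a_n\circ a_m^{-1}}-\mathrm{Id}\|_{HS}\to0$ as $m,n\to\infty$. Since
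$$A_{a_n}-A_{a_m}=U_{a_m}^*\big(A_{a_n\circ a_m^{-1}}-\mathrm{Id}\big)U_{a_m},$$
the operators $A_{a_n}-\mathrm{Id}$ converge in Hilbert–Schmidt norm to some $A-\mathrm{Id}$, with $A$ positive and invertible.

To identify $A$, note that $\nu<1$ implies
$$|K_{a_n}-K_a|\le\big(|q_{a_n}-q_a|/|x-y|\big)^\nu .$$
The right side tends to $0$ in $L^{2/\nu}(\mathbb R^2)$, and $2/\nu$ is the exponent conjugate to $1/H$. Thus $A$ represents the kernel $K_a$, and Proposition 1 gives $\mu_a\sim\mu$.

Finally we pass to the limit in (9). Its left side is $-\frac12\log\det_2A_{a_n}$. This converges because the regularised determinant $\det_2$ is continuous for the Hilbert–Schmidt norm [Si, Chapter 9]. The right side converges by (8) and the generalised dominated convergence theorem, applied along a subsequence on which $q_{a_n}\to q_a$ a.e. ∎

For the converse, let $I$ be $(0,1)$, $(0,\infty)$ or $\mathbb R$. Let $\mathcal J$ be the family of intervals $(k2^{-n},(k+2)2^{-n})\subset I$ with $k,n\in\mathbb Z$. A point lies in at most two members of each length. Almost every pair $x,y\in I$ lies in a member of length at most $4|x-y|$. Hence, for $s>0$ and a.e. $(x,y)\in I^2$,
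$$C_s^{-1}|x-y|^{-s}\le\sum_{J\in\mathcal J:\ x,y\in J}|J|^{-s}\le C_s|x-y|^{-s}.\tag{14}$$

**Lemma 4.** *If $a$ is a clock on $I$ and $\mu_a\sim\mu$, then $\int_{I^2}(q_a^\nu-1)^2d\Lambda<\infty$.*

*Proof.* For $J\in\mathcal J$, let $\tau_J:(0,1)\to J$ be the increasing affine bijection. Put $a_J=a\circ\tau_J$ and
$$R_J(s,t)=(K_{a_J}-K)(s,t)=|J|^\nu(K_a-K)(\tau_Js,\tau_Jt),\qquad s,t\in(0,1).$$
By (14) with exponent $2-2\nu$,
$$\int_{I^2}(q_a^\nu-1)^2d\Lambda=\iint_{I^2}\frac{(K_a-K)^2}{|x-y|^{2-2\nu}}\,dx\,dy\le C\sum_J\|R_J\|_{L^2}^2=C\sum_J(\varepsilon_J^2+m_J^2),\tag{15}$$
where $m_J$ is the mean of $R_J$ and $\varepsilon_J=\|R_J-m_J\|_{L^2}$.

**Step 1: $\sum_J\varepsilon_J^2<\infty$.** Define $S_J:\mathfrak H(I)\to L^2(0,1)$ by $S_Jf=|J|^{\nu/2}(Kf)\circ\tau_J$. By Hölder's inequality and (5),
$$\|S_Jf\|_2\le\|Kf\|_{L^{2/\nu}(J)}\le C\|f\|_{\mathfrak H}.$$
By Proposition 1 we can write $A_a-\mathrm{Id}=\sum_j\beta_je_j\otimes e_j$, with $(e_j)$ orthonormal and $\sum_j\beta_j^2<\infty$. Test this against bounded functions supported in $J$, using $\langle f,e_j\rangle=\int f\,Ke_j$. This shows that $R_J$ is the kernel of the Hilbert–Schmidt operator $S_J(A_a-\mathrm{Id})S_J^*$. In particular $R_J\in L^2$.

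Let $\Pi$ be the orthogonal projection of $L^2(0,1)$ onto the functions of mean zero. As operators, $R_J-m_J=\Pi R_J+(1-\Pi)R_J\Pi$, where $m_J$ stands for the constant kernel. Since $R_J$ is symmetric,
$$\varepsilon_J^2\le2\|\Pi R_J\|_{HS}^2\le C\sum_j\beta_j^2\|\Pi S_Je_j\|_2^2 .$$
By (14) and the second bound in (5),
$$\sum_J\|\Pi S_Je_j\|^2_2=\frac12\sum_J|J|^{\nu-2}\iint_{J^2}(Ke_j(x)-Ke_j(y))^2dx\,dy\le C.$$
This proves Step 1.

**Step 2: $m_J\to0$ along any enumeration of $\mathcal J$.** For $\phi\in C_c(\mathbb R)$, the quantity $|J|^{\nu/2}\|\phi\circ\tau_J\|_2$ is at most $C_\phi\min(|J|^{\nu/2},|J|^{(\nu-1)/2})$. It also vanishes for all but finitely many $J$ of each length. So it tends to $0$. Since it is bounded by $\|\phi\|_{2/\nu}$, the same holds for every $\phi\in L^{2/\nu}(\mathbb R)$ by density.

Thus $\|S_Je_j\|_2\to0$ for each $j$. By dominated convergence,
$$m_J^2\le\|R_J\|_{L^2}^2\le C\sum_j\beta_j^2\|S_Je_j\|_2^2\to0 .$$

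**Step 3: $|m_J|\le C\varepsilon_J$ for all but finitely many $J$.** This step uses the special form of $K_a$. Take $x_1<x_2<x_3<x_4$ in $(0,1)$ at which $a_J'$ exists and is positive. Put $\ell_{ij}=|x_i-x_j|$ and
$$p_{ij}=K_{a_J}(x_i,x_j)^{-1/\nu}=\frac{|a_J(x_i)-a_J(x_j)|}{\sqrt{a_J'(x_i)a_J'(x_j)}}.$$
Ptolemy's identity for four ordered points of a line gives
$$p_{13}p_{24}=p_{12}p_{34}+p_{14}p_{23},\qquad\ell_{13}\ell_{24}=\ell_{12}\ell_{34}+\ell_{14}\ell_{23}.\tag{16}$$
Consider the function
$$V=\ell_{13}\ell_{24}(\ell_{13}^\nu+\ell_{24}^\nu)-\ell_{12}\ell_{34}(\ell_{12}^\nu+\ell_{34}^\nu)-\ell_{14}\ell_{23}(\ell_{14}^\nu+\ell_{23}^\nu).$$
At $x_i=i/5$ it equals $5^{-2-\nu}(8\cdot2^\nu-3\cdot3^\nu-5)$. The bracket vanishes at $\nu=0$ and $\nu=2$, and its derivative in $\nu$ has only one real zero. By Rolle's theorem the bracket is nonzero for $\nu\in(0,1)$. We can therefore fix disjoint closed intervals $N_i$ around $i/5$ such that $|V|\ge C^{-1}$ on $N_1\times\dots\times N_4$.

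The average of $\sum_{i<j}(R_J(x_i,x_j)-m_J)^2$ over this product is at most $C\varepsilon_J^2$. So we can choose $x_i\in N_i$ such that (16) holds and
$$K_{a_J}(x_i,x_j)=\ell_{ij}^{-\nu}+m_J+O(\varepsilon_J)\qquad\text{for all } i<j.$$
By Steps 1 and 2, $\varepsilon_J$ and $m_J$ are small for all but finitely many $J$. For such $J$, Taylor's formula gives
$$p_{ij}=\ell_{ij}\big(1-m_J\ell_{ij}^\nu/\nu\big)+O(\varepsilon_J+m_J^2).$$
Substituting in (16), we obtain $|m_JV|\le C(\varepsilon_J+m_J^2)$. Since $m_J\to0$, the term $m_J^2$ can be absorbed in the left side. This proves Step 3, and so the sum in (15) is finite. ∎

The next proof adapts the doubling argument behind Marchaud's inequality for moduli of smoothness.

**Lemma 5.** *Let $a$ be a clock on $I$ and $u=\log a'$. Suppose that*
$$\int_{I^2}(|\log q_a|\wedge1)^2d\Lambda<\infty,\qquad\int_{a(I)^2}(|\log q_{a^{-1}}|\wedge1)^2d\Lambda<\infty.\tag{17}$$
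*Then*
$$\int_{I^2}(|u(x)-u(y)|\wedge1)^2d\Lambda<\infty.\tag{18}$$

*Proof.* Let $\psi=e^{-u/2}$ and $q=q_a$, so that
$$a(y)-a(x)=\frac{y-x}{\psi(x)\psi(y)q(x,y)}.$$
Take $y=x+h$ and $z=x+2h$ in $I$, with $h>0$. The additivity of the increments of $a$ gives, a.e.,
$$\frac{2\psi(y)}{q(x,z)}=\frac{\psi(z)}{q(x,y)}+\frac{\psi(x)}{q(y,z)}.$$
Put
$$\rho(x,h)=\tfrac12(u(x+h)-u(x)),\qquad E(x,h)=|\log q(x,y)|+|\log q(y,z)|+|\log q(x,z)|.$$
The identity implies
$$\rho(x,h)\le E(x,h)-\log\frac{1+e^{-\rho(x,2h)}}2\le E(x,h)+\min\big(\tfrac12\rho(x,2h),\,\log2\big).$$
With $\omega=\rho^+\wedge2$ and $\tilde E=E\wedge2$, it follows that
$$\omega(x,h)\le\tilde E(x,h)+\tfrac12\,\omega(x,2h).$$
Set $\tilde E(x,h)=0$ when $x+2h\notin I$. By (17), $\tilde E\in L^2(dx\,dh/h^2)$.

Let $r=\sup I$. We iterate the last inequality as long as the points remain in $I$, and obtain
$$\omega(x,h)\le\sum_{k\ge0}2^{-k}\tilde E(x,2^kh)+\frac{4h}{r-x},\qquad0<h<r-x.$$
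In $L^2(dx\,dh/h^2)$ the $k$-th term has norm $2^{-k/2}\|\tilde E\|$, so the series converges in this space. If $r=\infty$, the last term is absent and we set $t=\infty$. If $I$ is bounded, we fix $t\in I$, and the last term is square integrable on $\{x<t\}$. In both cases, with $\mathcal D=\{(x,y)\in I^2:x<y,\ x<t\}$,
$$\int_{\mathcal D}\big((u(y)-u(x))^+\wedge1\big)^2d\Lambda<\infty.$$

To control increments of the other sign, apply this conclusion to $a^{-1}$, with $a(t)$ in place of $t$. This is allowed because $a(I)$ is an interval of the same type as $I$. Since $\log(a^{-1})'\circ a=-u$, a change of variables gives
$$\int_{\mathcal D}\big((u(x)-u(y))^+\wedge1\big)^2q^2\,d\Lambda<\infty.$$
By (17), $\Lambda\{q<\frac12\}<\infty$, so the factor $q^2$ may be dropped. The integral in (18) is therefore finite over $\mathcal D$.

If $r=\infty$, this proves (18) by symmetry. If $I$ is bounded, the same argument for the clock $-a(-\,\cdot)$ covers the region $\{x<y,\ y>t\}$. The two regions together contain every pair $x<y$. ∎

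**Lemma 6.** *If a measurable function $u:I\to\mathbb R$ satisfies (18), then $[u]_I<\infty$.*

*Proof.* Let $\|\cdot\|_J$ be the norm of $L^2(J,dx/|J|)$, and put
$$\theta_J^2=|J|^{-2}\iint_{J^2}(|u(x)-u(y)|\wedge1)^2dx\,dy .$$
By (14) and (18), $\sum_J\theta_J^2<\infty$. By Fubini's theorem there are real numbers $w_J$ with $\||u-w_J|\wedge1\|_J\le\theta_J$.

Let $\mathcal J_k(J)\subset\mathcal J$ consist of the $2^k$ intervals obtained by halving $J$ repeatedly, $k$ times. For fixed $k$, an interval belongs to $\mathcal J_k(J)$ for at most two $J$. If $J'\in\mathcal J_1(J)$, the triangle inequality on $J'$ gives
$$|w_J-w_{J'}|\wedge1\le\sqrt2\,\theta_J+\theta_{J'}.$$
So $\delta_J=\max_{J'\in\mathcal J_1(J)}|w_J-w_{J'}|$ satisfies $\sum_J(\delta_J\wedge1)^2<\infty$. Only finitely many $\delta_J$ exceed $1$, and hence $\sum_J\delta_J^2<\infty$.

Let $u_{J,k}$ be the function equal to $w_{J'}$ on each $J'\in\mathcal J_k(J)$. Then
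$$\||u-u_{J,k}|\wedge1\|_J^2\le2^{-k}\sum_{J'\in\mathcal J}\theta_{J'}^2,\qquad\|u_{J,k+1}-u_{J,k}\|_J^2\le2^{-k}\sum_{J'\in\mathcal J_k(J)}\delta_{J'}^2 .$$
The first bound shows that $u_{J,k}\to u$ in measure on $J$. We may therefore telescope from $u_{J,0}=w_J$. Minkowski's inequality gives
$$\Big(\sum_J\|u-w_J\|_J^2\Big)^{1/2}\le\sum_{k\ge0}2^{-k/2}\Big(2\sum_{J'\in\mathcal J}\delta_{J'}^2\Big)^{1/2}<\infty.$$
Finally, (14) yields $[u]_I^2\le C\sum_J\|u-w_J\|_J^2<\infty$. ∎

We can now state and prove the main result.

**Theorem.** *Let $H\in(\frac12,1)$ and $\alpha\in\mathbb R$. Let $I=(0,T)$ with $0<T\le\infty$, or $I=\mathbb R$. For any two clocks $a,b$ on $I$, the following are equivalent:*

1. *$P^a_\alpha$ and $P^b_\alpha$ are equivalent;*
2. *$[\log(a\circ b^{-1})']_{b(I)}<\infty$, that is, (2) holds;*
3. *$\displaystyle\iint_{I^2}\big(\sqrt{L_a}-\sqrt{L_b}\big)^2ds\,dt<\infty$.*

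*If these conditions fail, the two laws are singular. If $I=\mathbb R$, formula (3) holds for all clocks $a,b$, as an identity in $[0,\infty]$.*

*Proof.* By (6) and (7) we may assume that $b=\mathrm{id}$ and that $I$ is $(0,1)$, $(0,\infty)$ or $\mathbb R$. Condition 3 then says that $q_a-1\in L^2(I^2,\Lambda)$. Put $u=\log a'$.

Assume condition 2. Then $u$ extends to $\mathbb R$ with $[u]<\infty$. On $(0,1)$ this is the extension theorem for $W^{1/2,2}$, and on $(0,\infty)$ even reflection suffices. Lemma 3 and Lemma 2, the latter with $v=0$, give conditions 1 and 3 on $\mathbb R$. Both pass to $I$ by restriction.

Assume condition 1. By (7) we also have $\mu_{a^{-1}}\sim\mu$ on $a(I)$. Since $|\log q|\wedge1\le C|q^\nu-1|$, Lemma 4 applied to $a$ and $a^{-1}$ gives (17). Lemmas 5 and 6 then give condition 2.

Assume condition 3. By (6), $q_{a^{-1}}-1$ has the same $L^2(\Lambda)$ norm as $q_a-1$. So (17) holds again, and condition 2 follows in the same way.

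The assertion on singularity is part of Proposition 1. Finally, let $I=\mathbb R$. If the three conditions hold, Lemma 3 gives (3). If they fail, the left side of (3) is infinite by singularity, and the right side is infinite by (8). ∎

We conclude by returning to the exponential clock. Let $P^{(2)}_\alpha$ denote the law of the fOU of the second kind.

**Corollary.** *(i) Let $a$ be a clock on $(0,T)$ with $T<\infty$, and let $\alpha,\beta\in\mathbb R$. Then $P^a_\alpha\sim P^{(2)}_\beta$ if $\log a'\in W^{1/2,2}(0,T)$, and $P^a_\alpha\perp P^{(2)}_\beta$ otherwise.*

*(ii) Let $a$ be a clock on $(0,\infty)$, and write $a'_t=e^{t/H+v(t)}$. Then $P^a_\alpha\sim P^{(2)}_\alpha$ if*
$$\int_0^\infty\!\!\int_0^\infty\frac{(v(s)-v(t))^2}{\sinh^2\big((s-t)/2H\big)}\,ds\,dt<\infty,$$
*and $P^a_\alpha\perp P^{(2)}_\alpha$ otherwise.*

*Proof.* On a finite horizon, the laws $P^{\rm id}_\alpha$, $\alpha\in\mathbb R$, of the fOU of the first kind are mutually equivalent [KL]. The Theorem gives $P^{(2)}_\beta\sim P^{\rm id}_\beta$, so (i) follows from the Theorem with $b=\mathrm{id}$. For (ii), take $b_t=He^{t/H}$ in (2) and note that $L_b(s,t)=\big(2H\sinh((s-t)/2H)\big)^{-2}$. ∎

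For example, on a finite horizon a single jump of $a'$, however small, makes the law singular to that of the second-kind model. The unbounded speed $a'_t=\log(eT/t)$ gives an equivalent law. On the half-line, the perturbation $v(t)=(1+t)^\gamma$ with $\gamma>0$ preserves the measure class exactly when $\gamma<\frac12$. Whenever the integral in (ii) is finite, every statistic of the path that is strongly consistent for $\alpha$ in the second-kind model remains strongly consistent under the clock $a$.
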